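# AN ELEMENTARY PROOF OF THE EUBANK–SCHUCANY BANDWIDTH THEOREM, WITH CORRECTED CONDITIONS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A short, self-contained proof is given of the limit theorem of Eubank and Schucany for their local bandwidth estimator. The setting is kernel regression with an equally spaced design and independent, identically distributed errors, at an interior point where the leading bias term does not vanish. Up to a sum of squares, the error of their least squares fit to the squared bias is a multiple of the error of one kernel estimator, so a scalar limit suffices. The theorem is not true in the generality in which it was printed. Under its hypotheses, and with the integral in its variance taken over the real line, we show that its conclusion holds if and only if two conditions are met: the normalizing sequence diverges, and the average squared error converges faster than the reciprocal of that sequence. The second condition is automatic when the errors have a finite fourth moment.

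KEY WORDS: asymptotic normality; equivalent kernel; local bandwidth selection; nonparametric regression.

## 1. INTRODUCTION

The best amount of smoothing for a regression curve varies from point to point and must be estimated from the data (cf. Müller, 1988, and Staniswalis, 1989). Eubank and Schucany (1990), hereafter ES, estimate it by fitting curves to variance and bias estimates computed on a grid of bandwidths. Their main result is a normal limit for the resulting bandwidth. In this paper we obtain that limit by an elementary argument and determine exactly when it is valid.

Suppose that we observe

$$Y_i=m(t_i)+\epsilon_i,\qquad t_i=i/n,\quad i=1,\dots,n, \tag{1.1}$$

where $m\in C^p[0,1]$ and the $\epsilon_i$ are independent and identically distributed with mean zero and variance $0<\sigma^2<\infty$. At a fixed $t\in(0,1)$, the value $m(t)$ is estimated by $(nh)^{-1}\sum_i K((t-t_i)/h)Y_i$. The kernel $K$ is symmetric and of order $p$. That is, it integrates to one, its moments of orders $1,\dots,p-1$ vanish, and $k_p=\int z^pK(z)\,dz\ne0$. In particular, $p$ is even. All kernels are taken to have compact support and bounded variation, which includes those of ES, and all integrals are over the real line.

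Put $Q=\int K^2$, $A=\sigma^2Q$, $D=k_pm^{(p)}(t)/p!$ and $B=D^2$. We assume $m^{(p)}(t)\neq0$, since otherwise the asymptotic mean squared error $A/(nh)+Bh^{2p}$ has no minimizer. The minimizer and its ES estimator are

$$h_t^*=\left[\frac{A}{2pnB}\right]^{1/(2p+1)},\qquad \hat h_t=\left[\frac{\hat A}{2pn\hat B}\right]^{1/(2p+1)}, \tag{1.2}$$

with $\hat A$ and $\hat B$ as defined in Section 2. We set $\hat h_t=0$ if $\hat B=0$.

The proof in ES begins with a joint normal limit for the vector of bias estimates on the grid. This comes from Theorem 4.2 of Müller (1988) and the Cramér–Wold device, and is carried over to $\hat B$ by the multivariate delta method. For $\hat A$ they appeal to Lemma 4.1 of Eubank (1988) and to root-$n$ consistency of the variance estimator of Gasser, Sroka and Jennen-Steinmetz (1986). Schucany (1995) is a later journal article with the same title; we have not seen its text, and our comparisons refer to the 1990 report. Fan, Gijbels, Hu and Huang (1996) give a limit theorem of the same type for a different selector, based on local polynomials.

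We keep from ES the separate treatment of $\hat A$ and $\hat B$ and the final expansion of (1.2). The change is that the grid is removed algebraically before any limit is taken. For this we use the familiar fact that a linear combination of kernel estimators is again a kernel estimator (cf. Schucany and Sommers, 1977). The vector limit, its covariance matrix, the multivariate delta method and the three imported results are then not needed. Their place is taken by Taylor's formula, Chebyshev's inequality and one classical bound for Riemann sums.

The printed theorem cannot be proved as it stands. It is false on part of its stated range of bandwidths, and also for some errors of finite variance. In addition, the integral in its limiting variance must in general extend beyond $[-1,1]$. With the integral so read, we prove the conclusion in every case allowed by the hypotheses of ES in which it is true.

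Section 2 defines the estimator and records two identities. The Theorem is stated in Section 3, where the normal limit is proved. Section 4, which that proof does not use, shows that our two conditions are necessary. Section 5 contains closing remarks.

## 2. ADAPTIVE BANDWIDTHS

In this section we write $\hat A$ and $\hat B$ as weighted averages. Let $K_G=K-K_{p+2}$, where $K_{p+2}$ is a kernel of order $p+2$. Then

$$\int z^lK_G(z)\,dz=0\quad(0\le l<p),\qquad \int z^pK_G(z)\,dz=k_p. \tag{2.1}$$

Let $\hat\sigma^2=\sum_{i=2}^{n-1}(Y_{i-1}-2Y_i+Y_{i+1})^2/[6(n-2)]$. For a grid of bandwidths $h_1,\dots,h_k$, put

$$\hat A_j=\frac{\hat\sigma^2}{nh_j}\sum_{i=1}^nK^2\Big(\frac{t-t_i}{h_j}\Big),\qquad \hat D_j=\frac1{nh_j^{p+1}}\sum_{i=1}^nK_G\Big(\frac{t-t_i}{h_j}\Big)Y_i .$$

The ES estimates of the variance and squared bias at $h_j$ are $\hat A_j/(nh_j)$ and $\hat D_j^2h_j^{2p}$. Least squares fits of $A/(nh)$ and $Bh^{2p}$ to these values give

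$$\hat A=\frac{\sum_jh_j^{-2}\hat A_j}{\sum_jh_j^{-2}},\qquad \hat B=\sum_jw_j\hat D_j^2,\qquad w_j=\frac{h_j^{4p}}{\sum_lh_l^{4p}}. \tag{2.2}$$

These are the estimators that ES describe and analyze. The exponents in the denominators of their displays (2.3) and (2.4) should be read as $-2$ and $4p$.

Set $\bar D=\sum_jw_j\hat D_j$. Because the $w_j$ sum to one,

$$\hat B-B=2D(\bar D-D)+\sum_jw_j(\hat D_j-D)^2. \tag{2.3}$$

Moreover, $\bar D$ is a single kernel estimator. For any $g>0$, with $c_j=h_j/g$ and $u_i=(t-t_i)/g$,

$$\bar D=\frac1{ng^{p+1}}\sum_{i=1}^nL_n(u_i)Y_i,\qquad L_n(u)=\sum_jw_jc_j^{-p-1}K_G(u/c_j). \tag{2.4}$$

The substitutions $u=c_jz$ show that $L_n$ also has the moments (2.1).

## 3. ASYMPTOTIC PROPERTIES

We now let $n\to\infty$ with $h_j\sim C_jn^{-\alpha}$, where $0<C_1<\dots<C_k<\infty$. Write

$$g=n^{-\alpha},\qquad r=(ng^{2p+1})^{1/2}=n^{(1-(2p+1)\alpha)/2},\qquad s^2=\frac1n\sum_{i=1}^n\epsilon_i^2 .$$

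Define $L(u)=\sum_jC_j^{3p-1}K_G(u/C_j)\big/\sum_jC_j^{4p}$ and

$$\theta^2=\sigma^2\int L^2=\sigma^2\sum_{i,j}(C_iC_j)^{3p-1}\int K_G(u/C_i)K_G(u/C_j)\,du\Big/\Big(\sum_jC_j^{4p}\Big)^2 .$$

This is the constant of ES, except that they print the integral over $[-1,1]$. The two values agree when $L$ vanishes outside that interval.

**Theorem.** *In the setting of Sections 1 and 2, suppose that $|m^{(p)}(x)-m^{(p)}(y)|\le M|x-y|^\gamma$ on $[0,1]$ for some $M<\infty$ and $0<\gamma<1$. Let $h_j\sim C_jn^{-\alpha}$ with $1/(2(p+\gamma)+1)<\alpha<1/2$. Then*

$$r\,[\hat h_t/h_t^*-1]\ \xrightarrow{d}\ N\Big(0,\ \frac{4\theta^2}{B(2p+1)^2}\Big) \tag{3.1}$$

*if and only if*

$$\text{(a)}\ \ \alpha<1/(2p+1)\qquad\text{and}\qquad\text{(b)}\ \ r(s^2-\sigma^2)\xrightarrow{P}0 .$$

*Condition (b) holds whenever $E\epsilon_1^4<\infty$.*

ES assert (3.1) without (a) or (b), but their argument uses both. Their last step expands in powers of $(\hat B-B)/B$, which calls for $r\to\infty$, and this is (a). They mention (a) themselves in connection with consistency. They also use $\hat\sigma^2-\sigma^2=O_P(n^{-1/2})$, which implies (b) by (3.4) below.

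**Proof of Theorem.** Here we prove sufficiency; necessity is treated in Section 4. The bounds on $\alpha$ give

$$rg^\gamma\to0,\qquad \frac r{ng^{p+1}}=(ng)^{-1/2}\to0,\qquad rn^{-1/2}\to0. \tag{3.2}$$

If $E\epsilon_1^4<\infty$, then $s^2-\sigma^2=O_P(n^{-1/2})$ by Chebyshev's inequality, and (b) follows.

Suppose that $f$ has total variation $V(f)$ and vanishes outside $[-R,R]$, and that $Rh<\min(t,1-t)$. Then

$$\Big|\frac1{nh}\sum_{i=1}^nf\Big(\frac{t-t_i}h\Big)-\int f\Big|\le\frac{V(f)}{nh}. \tag{3.3}$$

Indeed, this is a Riemann sum with cells of length $1/(nh)$, and the error on each cell is at most its length times the variation of $f$ on it.

**Lemma 1.** $\hat A=Qs^2+O_P(n^{-1/2})$.

*Proof.* Since $m'$ is bounded, the second differences of the $m(t_i)$ are uniformly $O(1/n)$. Replacing each $Y_i$ by $\epsilon_i$ therefore changes $\hat\sigma^2$ by $O(1/n)$ in mean absolute value. Now

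$$(\epsilon_{i-1}-2\epsilon_i+\epsilon_{i+1})^2=(\epsilon_{i-1}^2+4\epsilon_i^2+\epsilon_{i+1}^2)-4\epsilon_{i-1}\epsilon_i-4\epsilon_i\epsilon_{i+1}+2\epsilon_{i-1}\epsilon_{i+1}.$$

Summed over $i$, the squares on the right give $6ns^2+O_P(1)$. Each of the three products gives a sum of uncorrelated terms with mean zero and constant finite variance, and such a sum is $O_P(n^{1/2})$. As $s^2=O_P(1)$, we obtain

$$\hat\sigma^2=s^2+O_P(n^{-1/2}). \tag{3.4}$$

By (3.3) with $f=K^2$, each $\hat A_j$ equals $\hat\sigma^2[Q+O(1/(ng))]$, and hence so does their weighted average $\hat A$. Finally, $1/(ng)\le n^{-1/2}$. □

**Lemma 2.** $r(\bar D-D)\xrightarrow{d}N(0,\theta^2)$.

*Proof.* The $L_n$ have uniformly bounded supports, values and variations. They converge to $L$ almost everywhere, because $K_G$ has at most countably many discontinuities. Hence $\int L_n^2\to\int L^2$.

Apply (3.3) to $f(u)=L_n(u)m(t-gu)$, whose variation is bounded in $n$. Then expand $m(t-gu)$ about $t$ to order $p$, with remainder $O(g^{p+\gamma})$. Since $L_n$ has the moments (2.1) and $p$ is even,

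$$E\bar D=g^{-p}\int L_n(u)m(t-gu)\,du+O\Big(\frac1{ng^{p+1}}\Big)=D+O(g^\gamma)+O\Big(\frac1{ng^{p+1}}\Big).$$

Thus $r(E\bar D-D)\to0$ by (3.2).

By (2.4), $r(\bar D-E\bar D)=\sum_ia_i\epsilon_i$ with $a_i=(ng)^{-1/2}L_n(u_i)$. Here $\max_i|a_i|\to0$, and $\sum_ia_i^2\to\int L^2$ by (3.3) with $f=L_n^2$. The normal limit for such sums is classical (cf. Hájek and Šidák, 1967) and can be seen directly. The characteristic function of $\epsilon_1$ satisfies $\phi(y)=\exp\{-\sigma^2y^2/2+o(y^2)\}$ as $y\to0$, so for each $x$

$$\prod_i\phi(a_ix)=\exp\Big\{-\big[\sigma^2x^2/2+o(1)\big]\sum_ia_i^2\Big\}\to e^{-\theta^2x^2/2}.\qquad\square$$

Now assume (a), so that $r\to\infty$. Lemma 2 for the one-point grid $\{h_j\}$ gives $\hat D_j-D=O_P(1/r)$. The sum of squares in (2.3) is therefore $O_P(r^{-2})$, and

$$W:=r(\hat B/B-1)=\frac{2r(\bar D-D)}D+O_P(1/r)\ \xrightarrow{d}\ N(0,4\theta^2/B). \tag{3.5}$$

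In particular, $P(\hat B>0)\to1$. Under (b), Lemma 1 and (3.2) give $\hat A/A=1+o_P(1/r)$. Consequently, on the event $\hat B>0$,

$$\frac{\hat h_t}{h_t^*}=\Big[\frac{\hat A/A}{1+W/r}\Big]^{1/(2p+1)}=1-\frac{W}{(2p+1)r}+o_P(1/r),$$

and (3.1) follows. □

The plug-in estimator considered by ES needs no separate argument. Let $K_D$ have compact support, bounded variation and the moments (2.1), with $p!$ in place of $k_p$. Obtain $\hat h_{t,PI}$ from $h_t^*$ by replacing $\sigma^2$ with $\hat\sigma^2$ and $m^{(p)}(t)$ with $(nb^{p+1})^{-1}\sum_iK_D((t-t_i)/b)Y_i$. The proof above applies with $k=1$, $h_1=b$, $K_G=k_pK_D/p!$ and $Q\hat\sigma^2$ in the role of $\hat A$.

**Corollary.** *Let $m$ and $\alpha$ be as in the Theorem, let $b\sim n^{-\alpha}$, and assume (a) and (b). Then*

$$r\,[\hat h_{t,PI}/h_t^*-1]\ \xrightarrow{d}\ N\Big(0,\ \frac{4\sigma^2\int K_D^2}{(2p+1)^2\,m^{(p)}(t)^2}\Big).$$

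The factor $(2p+1)^2$ is missing from the corresponding statement in ES.

## 4. NECESSITY OF THE CONDITIONS

In this section we assume (3.1) and deduce (a) and (b). We then show that (b) can fail for errors of finite variance.

Since $\int u^pL(u)\,du=k_p\ne0$, we have $\theta^2>0$. The limit in (3.1) thus gives positive probability to $(-\infty,-1)$. If $\alpha\ge1/(2p+1)$, however, then $r\le1$, and the left side of (3.1) is never less than $-1$ because $\hat h_t\ge0$. So (a) holds, and with it (3.5), which did not use (b).

Put $T=r[(\hat h_t/h_t^*)^{2p+1}-1]$ and $U=r(s^2/\sigma^2-1)$. By (3.1) and (3.5), $T$ and $-W$ have the same normal limit. When $\hat B>0$ we have $\hat A/A=(1+T/r)(1+W/r)$, so Lemma 1 gives $U=T+W+o_P(1)$.

The variable $W$ depends only on the errors with indices in a nonrandom set $I$ of size $O(ng)$. Hence

$$U'=\frac rn\sum_{i\notin I}(\epsilon_i^2/\sigma^2-1)$$

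is independent of $W$, and $E|U-U'|=O(rg)\to0$ by (3.2). Thus $T=U'-W+o_P(1)$, and the characteristic functions satisfy

$$\phi_T(x)=\phi_{U'}(x)\,\phi_{-W}(x)+o(1).$$

As $\phi_T(x)$ and $\phi_{-W}(x)$ have the same nonzero limit, $\phi_{U'}(x)\to1$ for every $x$. Therefore $U'$ and $U$ tend to zero in probability. This is (b), and the proof of the Theorem is complete. □

Condition (b) can be expressed through the tails of the errors by a classical weak law (Kallenberg, 2002, Theorem 5.16). For independent, identically distributed $X_i$ with mean zero and $1<\kappa<2$, it states that $n^{-1/\kappa}\sum_{i\le n}X_i\to0$ in probability if and only if $x^\kappa P(|X_1|>x)\to0$ as $x\to\infty$.

Take $X_i=\epsilon_i^2-\sigma^2$ and $\kappa=2/(1+(2p+1)\alpha)$, so that $r/n=n^{-1/\kappa}$. Under (a) we have $5/7<(2p+1)\alpha<1$, and hence $1<\kappa<7/6$. Then (b) is equivalent to

$$x^{2\kappa}P(|\epsilon_1|>x)\to0\qquad(x\to\infty). \tag{4.1}$$

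Thus $E|\epsilon_1|^{7/3}<\infty$ is always enough. On the other hand, symmetric errors with $P(|\epsilon_1|>x)=x^{-2\kappa}$ for $x\ge1$ have finite variance and violate (4.1). For these errors (3.1) is false even though (a) holds.

## 5. CONCLUSIONS

Identities (2.3) and (2.4) reduce the limit theorem for the adaptive bandwidth to the study of one weighted sum of the errors. In the setting of the Theorem, the normal limit holds for $1/(2(p+\gamma)+1)<\alpha<1/(2p+1)$ precisely when the errors satisfy (4.1), and it fails for $1/(2p+1)\le\alpha<1/2$.

The reduction also explains why the adaptive and plug-in rules converge at the same rate. To first order the former is a plug-in rule with derivative kernel $p!L_n/k_p$, and the constants $C_j$ enter its limiting variance only through $\int L^2$. As in the theorem of ES, boundary points and unequally spaced designs are not treated.

## REFERENCES

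Eubank, R. L. (1988), *Spline Smoothing and Nonparametric Regression*, New York: Marcel Dekker.

Eubank, R. L. and Schucany, W. R. (1990), "Adaptive Bandwidth Choice for Kernel Regression," Technical Report SMU/DS/TR/241, Department of Statistical Science, Southern Methodist University.

Fan, J., Gijbels, I., Hu, T.-C. and Huang, L.-S. (1996), "A Study of Variable Bandwidth Selection for Local Polynomial Regression," *Statistica Sinica*, 6, 113-127.

Gasser, T., Sroka, L. and Jennen-Steinmetz, C. (1986), "Residual Variance and Residual Pattern in Nonlinear Regression," *Biometrika*, 73, 625-633.

Hájek, J. and Šidák, Z. (1967), *Theory of Rank Tests*, New York: Academic Press.

Kallenberg, O. (2002), *Foundations of Modern Probability*, 2nd ed., New York: Springer-Verlag.

Müller, H. G. (1988), *Nonparametric Regression Analysis of Longitudinal Data*, Heidelberg: Springer-Verlag.

Schucany, W. R. (1995), "Adaptive Bandwidth Choice for Kernel Regression," *Journal of the American Statistical Association*, 90, 535-540.

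Schucany, W. R. and Sommers, J. P. (1977), "Improvement of Kernel Type Density Estimators," *Journal of the American Statistical Association*, 72, 420-423.

Staniswalis, J. G. (1989), "Local Bandwidth Selection for Kernel Estimates," *Journal of the American Statistical Association*, 84, 284-288.
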